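\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests for time series: a short proof of uniform concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Davis and Nielsen that regression trees grown on a nonlinear autoregressive process are uniformly close to their population versions. The proof uses one supermartingale and a union bound. It needs fewer assumptions than the original, and it lowers the bound from $(\log T)^2/\sqrt{k}$ to $\sqrt{(\log T)/k}$, where $T$ is the sample size and $k$ the minimum leaf size. We then deduce consistency of the associated forests, and show that the pointwise version requires an extra condition on the noise density.
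\end{abstract}

\section{Introduction}
A random forest \cite{Breiman} is an average of regression trees, each of which predicts by the mean response in a rectangle, called a leaf. The same data select the leaves and supply the means, and this is a main obstacle for the theory; see, e.g., \cite{SBV}. Wager and Walther \cite{WW} overcame it for i.i.d.\ data by showing that sample means are close to population means in all admissible leaves at once. Related i.i.d.\ bounds which need no assumption on the covariate density are given in \cite{BDFM} for conditional probabilities and in \cite{BPS} for local averages of the noise.

Davis and Nielsen \cite{DN} carried this approach over to nonlinear autoregressions. Their main theorem bounds the error in all leaves with at least $k$ of the $T$ observations by a multiple of $(\log T)^2/\sqrt{k}$. Its proof maps the inputs to the unit cube, compares their law with Lebesgue measure, and imports the approximating rectangles of \cite{WW}. Three error terms are then estimated through a series of comparisons between observed and expected counts. The estimates draw on a geometric ergodicity theorem, the Bernstein inequality of \cite{MPR} for mixing sequences, Rio's covariance inequality and a Freedman type inequality. We know of no other proof. The closest later result is due to Zhang, Lu and Zheng \cite{ZLZ}, who use the same kind of transformation and obtain the rate $(\log T)^{3/2}/\sqrt{k}$ for randomly weighted trees on mixing data, assuming sub-Gaussian noise and an input density comparable to a product. Other work on forests for time series includes \cite{Goehry,SNS}.

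In this paper we prove a stronger form of the theorem of \cite{DN} without any of those tools. The key is an exponential bound whose variance term is the \emph{observed} number of points in a set, so that observed and expected counts never have to be compared. The bound follows from a second-order Taylor expansion. We apply it to polynomially many functions, obtained by rounding both the faces of a leaf and its population mean. The whole argument consists of Lemmas~\ref{mixing} and~\ref{moment} and the proof that follows them.

The ingredients have classical origins. Lemma~\ref{mixing} is the contraction argument of Doeblin and Dobrushin \cite{Dobrushin}. Correcting a sum by a solution of Poisson's equation goes back to Gordin \cite{Gordin}, and Glynn and Ormoneit \cite{GO} used it to prove a Hoeffding inequality for Markov chains. We make the correction multiplicatively, in the manner of Donsker and Varadhan \cite{DV}. For Bernstein inequalities for Markov chains with a deterministic variance term, see \cite{HL,JSF}. The reduction to finitely many rectangles is the strategy of \cite{WW,DN}, although we only need the quantile grid from the usual proof of the Glivenko--Cantelli theorem.

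Section~\ref{trees} describes the model and states the main result (Theorem~\ref{main}). Section~\ref{forests} gives its consequences for forests (Corollary~\ref{forestBound} and Theorem~\ref{consistency}) and a limit to pointwise consistency (Proposition~\ref{example}). All proofs are in Section~\ref{proofs}, starting with that of the main result.

\section{Uniform concentration of regression trees}\label{trees}
Fix $p\geq 1$ and a measurable function $f\colon\R^p\to\R$, and consider the process
\begin{equation}\label{model}
Y_t=f(X_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p}),\qquad t\geq 1,
\end{equation}
where $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d., have mean zero and are independent of $X_1$. We assume the following:
\begin{enumerate}[label=(A\arabic*)]
\item\label{noise} The noise has a density $h$ which is positive almost everywhere, and $\E[e^{\gamma|\varepsilon_1|}]<\infty$ for some $\gamma>0$.
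\item\label{bounded} There is a constant $M\in(0,\infty)$ with $|f|\leq M$.
\end{enumerate}
As in \cite{DN}, the Markov chain $(X_t)$ is started from its stationary law $\mu$. Constants may depend on $p$, $M$, $h$ and $\gamma$, but never on $T$ or $k$.

By a \emph{rectangle} we mean a set $R=R_1\times\dots\times R_p$ with sides $R_i=(l_i,r_i]\cap\R$, where $-\infty\leq l_i<r_i\leq\infty$. A partition of $\R^p$ is \emph{recursive} if it arises from $\{\R^p\}$ by finitely many splits, each of which cuts one rectangle (a node) into two (its children) along a coordinate direction. The splits may depend on the data and on additional randomness. Write
\[
\#A=\sum_{t=1}^T\one_A(X_t)\qquad\text{and}\qquad\eta(R)=\E[Y_1\mid X_1\in R].
\]
Let $\mathcal{V}_k$ be the set of recursive partitions $\Lambda$ such that $\#R\geq k$ for every leaf $R\in\Lambda$, and let $A_\Lambda(x)$ be the leaf containing $x$. The regression tree and its partition-optimal counterpart are
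\[
T_\Lambda(x)=\frac{1}{\#A_\Lambda(x)}\sum_{t=1}^TY_t\one_{A_\Lambda(x)}(X_t)\qquad\text{and}\qquad T^\ast_\Lambda(x)=\eta(A_\Lambda(x)).
\]

\begin{theorem}\label{main}
Under \ref{noise} and \ref{bounded} there is a constant $\beta$ such that, whenever $T\geq 2$ and $\log T\leq k\leq T$,
\begin{equation}\label{mainBound}
\sup_{(x,\Lambda)\in\R^p\times\mathcal{V}_k}|T_\Lambda(x)-T^\ast_\Lambda(x)|\leq\beta\sqrt{\frac{\log T}{k}}
\end{equation}
on an event of probability at least $1-T^{-1}$.
\end{theorem}

\begin{remark}\label{comparison}
Theorem~2.1 of \cite{DN} asserts the bound $\beta(\log T)^2/\sqrt{k}$, with probability at least $1-4T^{-1}$ for large $T$. It assumes \ref{bounded}, that $h>0$ almost everywhere, that $k/(\log T)^4\to\infty$, and that
\begin{equation}\label{old}
\E[|\varepsilon_1|^j]\leq j!\,c^{j-2}\quad(j\geq 3),\qquad
\sup_{y\in\R}\frac{\Prob(\varepsilon_1\leq y+\tau)}{\Prob(\varepsilon_1\leq y)}<\infty\quad(\tau>0)
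\end{equation}
for some $c>0$. The moment condition gives \ref{noise} with $\gamma=1/(2c)$, so Theorem~\ref{main} contains that result in full. The second condition in \eqref{old}, which fails for Gaussian noise, is not needed.
\end{remark}

\section{Consequences for forests}\label{forests}
A finite collection $\boldsymbol{\Lambda}$ of partitions $\Lambda_1,\dots,\Lambda_B\in\mathcal{V}_k$ defines the forest $H_{\boldsymbol{\Lambda}}=B^{-1}\sum_bT_{\Lambda_b}$ and its counterpart $H^\ast_{\boldsymbol{\Lambda}}=B^{-1}\sum_bT^\ast_{\Lambda_b}$. The triangle inequality yields the following improvement of \cite[Corollary~3.1]{DN}.

\begin{corollary}\label{forestBound}
On the event in Theorem~\ref{main}, $|H_{\boldsymbol{\Lambda}}(x)-H^\ast_{\boldsymbol{\Lambda}}(x)|\leq\beta\sqrt{(\log T)/k}$ for all $x\in\R^p$ and all such collections $\boldsymbol{\Lambda}$.
\end{corollary}

To estimate $f$, the leaves must also become small. Fix $\alpha\in(0,1/2)$ and $\rho>0$, and let $m\geq 2k$. Following \cite{DN}, an \emph{$(\alpha,k,m)$-forest} is one whose trees are grown under these rules:
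\begin{enumerate}[label=(\roman*)]
\item\label{r1} A node is split if it holds $m$ or more data points.
\item\label{r2} Given the data and the splits leading to a node that is to be split, each direction is chosen with probability at least $\rho$.
\item\label{r3} Each child receives at least a fraction $\alpha$ of its parent's data points.
\item\label{r4} No leaf holds fewer than $k$ data points.
\end{enumerate}
The numbers $k$, $m$ and $B$ may vary with $T$. We use three further assumptions:
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{sizes} As $T\to\infty$, $k/\log T\to\infty$ and $T/m\to\infty$.
\item\label{cont} The function $f$ is continuous.
\item\label{local} On each compact set, $h$ is bounded away from zero and infinity.
\end{enumerate}
Let $(X,Y)$ be a copy of $(X_1,Y_1)$, independent of the data and the trees.

\begin{theorem}\label{consistency}
Let $\hat f_T$ be an $(\alpha,k,m)$-forest, and assume \ref{noise}--\ref{cont}.
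\begin{enumerate}[label=\textup{(\alph*)}]
\item If \ref{local} holds, then $\hat f_T(x)\to f(x)$ in probability for every $x\in\R^p$.
\item With or without \ref{local}, $\hat f_T(X)\to\E[Y\mid X]$ in probability.
\end{enumerate}
\end{theorem}

We keep $\alpha$ fixed, as does the proof in \cite{DN}, and the condition on $m$ in that paper then reads $T/m\to\infty$. Thus part (b) contains \cite[Theorem~3.2(b)]{DN}, where $f$ is Lipschitz and the conditions in Remark~\ref{comparison} are imposed. Part (a) covers every continuous, strictly positive density satisfying \ref{noise}, including the Gaussian and Laplace densities. Assumption \ref{local} does not appear in \cite[Theorem~3.2(a)]{DN}, but some condition of this kind is necessary.

\begin{proposition}\label{example}
There is a model \eqref{model} with $p=2$ and $f$ Lipschitz, satisfying \ref{noise}, \ref{bounded} and \eqref{old}, and an $(\alpha,k,m)$-forest with $k/(\log T)^4\to\infty$ and $T/m\to\infty$, such that for some $x$ the estimator $\hat f_T(x)$ does not converge to $f(x)$ in probability.
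\end{proposition}

\section{Proofs}\label{proofs}
Let $Pu(x)=\E[u(f(x)+\varepsilon_1,x_1,\dots,x_{p-1})]$ be the transition operator of $(X_t)$. We write $\mu(u)=\int u\,d\mu$ and $\|u\|=\sup|u|$. Given $X_1=x$, the vector $(Y_1,\dots,Y_p)$, which is $X_{p+1}$ in reverse order, has density
\[
q_x(y)=\prod_{i=1}^ph(y_i-a_i),
\]
where $a_i\in[-M,M]$ is a function of $x$ and $y_1,\dots,y_{i-1}$. By stationarity, $\mu$ therefore has an almost everywhere positive density, and so does the common law $\mu_1$ of its coordinates. In particular, $\eta(R)=\E[f(X_1)\mid X_1\in R]$ is defined for every rectangle and lies in $[-M,M]$.

\begin{lemma}\label{mixing}
Under \ref{noise} and \ref{bounded} there is a constant $D$ such that
\[
\sum_{n=0}^\infty\|P^nu-\mu(u)\|\leq D\|u\|
\]
for every bounded measurable $u\colon\R^p\to\R$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ so small that $\{z\in[-M,M+1]:h(z)<\theta\}$ has Lebesgue measure at most $1/(4p)$. Integrating over $y_i$ first, we see that the set of $y\in[0,1]^p$ where the $i$-th factor of $q_x$ is below $\theta$ has volume at most $1/(4p)$. Hence, for any $x$ and $x'$, both $q_x$ and $q_{x'}$ are at least $\theta^p$ on a common set of volume at least $1/2$, and so $\int\min\{q_x,q_{x'}\}\geq\delta:=\theta^p/2$. This common part cancels in $P^pu(x)-P^pu(x')$, which gives
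\[
\osc(P^pu)\leq(1-\delta)\osc(u),\qquad\text{where }\osc(u)=\sup u-\inf u.
\]
Since $P$ does not increase oscillation and $\mu(P^nu)=\mu(u)$, it follows that $\|P^nu-\mu(u)\|\leq 2\|u\|(1-\delta)^{\lfloor n/p\rfloor}$. Take $D=2p/\delta$.
\end{proof}

The next lemma is the exponential bound. Put $V_t=2M+1+|\varepsilon_t|$.

\begin{lemma}\label{moment}
Under \ref{noise} and \ref{bounded} there is a constant $K\geq 1$ with the following property. Let $A\subseteq\R^p$ and $\psi\colon\R^p\times\R\to\R$ be measurable, with
\begin{equation}\label{envelope}
|\psi(x,y)|\leq(2M+1+|y-f(x)|)\one_A(x).
\end{equation}
Write $\psi_t=\psi(X_t,Y_t)$, and suppose that $\E[\psi_1]\leq d$ for some $d\geq 0$. Then, for $0<\lambda\leq 1/K$,
\[
\E\Bigl[\exp\Bigl(\lambda\sum_{t=1}^T\psi_t-K\lambda^2\,\#A\Bigr)\Bigr]\leq 3e^{2\lambda dT}.
\]
\end{lemma}

\begin{proof}
The function $g(x)=\E[\psi(x,f(x)+\varepsilon_1)]$ has $\|g\|\leq\E[V_1]$ and $\mu(g)\leq d$. By Lemma~\ref{mixing}, the series $G=\sum_{n\geq 0}(P^ng-\mu(g))$ converges uniformly, and
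\begin{equation}\label{poisson}
\|G\|\leq L:=D\,\E[V_1],\qquad g+PG=G+\mu(g)\leq G+d.
\end{equation}
Set $K=2/\gamma+2\E[LV_1+V_1^2e^{\gamma V_1/2}]$, which is finite by \ref{noise}. As $V_1\geq 1$, we have $K\geq 1$, $\lambda\leq\gamma/2$ and $\lambda L\leq 1/2$. Thus
\[
W_t:=1+\lambda G(X_t)\in[1/2,3/2].
\]
From $e^z\leq 1+z+z^2e^{|z|}/2$ and $|\psi_t|\leq V_t\one_A(X_t)$ we obtain
\[
e^{\lambda\psi_t}W_{t+1}\leq 1+\lambda\psi_t+\lambda G(X_{t+1})+\lambda^2\bigl(LV_t+V_t^2e^{\gamma V_t/2}\bigr)\one_A(X_t).
\]
Now condition on $\mathcal{F}_t=\sigma(X_1,\dots,X_t)$, which is independent of $\varepsilon_t$. Using first \eqref{poisson} and then $W_t\geq 1/2$,
\[
\E[e^{\lambda\psi_t}W_{t+1}\mid\mathcal{F}_t]\leq W_t+\lambda d+\tfrac12K\lambda^2\one_A(X_t)\leq W_t\exp\bigl(2\lambda d+K\lambda^2\one_A(X_t)\bigr).
\]
This says that
\[
W_t\exp\Bigl(\sum_{s<t}\bigl(\lambda\psi_s-K\lambda^2\one_A(X_s)-2\lambda d\bigr)\Bigr),\qquad t\geq 1,
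\]
is a supermartingale. Its mean at time $T+1$ is at most $\E[W_1]\leq 3/2$, and the claim follows because $W_{T+1}\geq 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Cut $\R$ into $T$ intervals of $\mu_1$-measure $1/T$, and regard $-\infty$ and $\infty$ as members of the first and the last. Given a rectangle $R$, let $S$ be the union of the slabs $\{x:x_i\in I\}$, where $1\leq i\leq p$ and $I$ is an interval containing an endpoint of $R_i$. Then $\mu(S)\leq 2p/T$, and both $S$ and $R\setminus S$ are determined by the intervals in which the $2p$ endpoints fall. Round $\eta(R)$ up to a multiple $a\in[-M,M]$ of $M/T$, and define
\[
\psi(x,y)=(y-a)\one_{R\setminus S}(x)+(|y-a|+1)\one_S(x),\qquad A=R\cup S.
\]
As $R$ ranges over all rectangles, $(\psi,A)$ ranges over a deterministic family of at most $(2T+1)T^{2p}\leq 3T^{2p+1}$ pairs, all satisfying \eqref{envelope}. Moreover,
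\begin{equation}\label{sandwich}
\one_S(X_t)\leq\psi_t-(Y_t-a)\one_R(X_t)\leq 2V_t\one_S(X_t).
\end{equation}
Since $\E[(Y_1-a)\one_R(X_1)]=(\eta(R)-a)\mu(R)\leq 0$ and $V_1$ is independent of $X_1$, the upper bound in \eqref{sandwich} gives $\E[\psi_1]\leq c_1/T$ with $c_1=4p\,\E[V_1]$.

Take $\lambda=K^{-1}\sqrt{(\log T)/k}$, so that $\lambda\leq K\lambda\leq 1$. By Lemma~\ref{moment}, Markov's inequality and a union bound,
\begin{equation}\label{event}
\lambda\sum_{t=1}^T\psi_t\leq K\lambda^2\,\#A+c_2\log T\qquad\text{for all pairs }(\psi,A)\text{ in the family},
\end{equation}
except on an event of probability at most $9e^{2c_1}T^{2p+1-c_2}$. Fix $c_2$ so large that this is at most $1/(2T)$ for all $T\geq 2$. When \eqref{event} holds, the lower bound in \eqref{sandwich} shows that every rectangle $R$ satisfies
\[
\sum_{t=1}^T(Y_t-a)\one_R(X_t)+\#S\leq K\lambda(\#R+\#S)+\frac{c_2\log T}{\lambda}.
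\]
As $K\lambda\leq 1$, the two terms involving $\#S$ can be deleted. If $\#R\geq k$, division by $\#R$ then gives
\[
\frac{1}{\#R}\sum_{t=1}^TY_t\one_R(X_t)-\eta(R)\leq\frac MT+K\lambda+\frac{c_2\log T}{\lambda k}\leq(M+1+c_2K)\sqrt{\frac{\log T}{k}},
\]
where the last step uses $k\leq T$. Deviations in the other direction are bounded in the same way, with $\eta(R)$ rounded down and $a-y$ in place of $y-a$. Every leaf of a partition in $\mathcal{V}_k$ is a rectangle with $\#R\geq k$, so \eqref{mainBound} follows.
\end{proof}

The main theorem is now proved, and the rest of the paper concerns consistency. Let $\hat\mu(A)=\#A/T$. Lemma~\ref{mixing} gives $\Var(\hat\mu(A))\leq 2D/T$ for each measurable $A$. The construction above, with a fixed number $J$ of intervals, places each rectangle between two members $R\setminus S$ and $R\cup S$ of a finite family, and their $\mu$-measures differ by at most $2p/J$. Since $J$ is arbitrary,
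\begin{equation}\label{GC}
\Delta_T:=\sup_{R\text{ rectangle}}|\hat\mu(R)-\mu(R)|\longrightarrow 0\qquad\text{in probability}.
\end{equation}
We use this to show that leaves shrink. At a fixed point we count splits along a path, as in \cite[Lemma~2]{Meinshausen} and \cite[Lemma~5.8]{DN}. At a random point we use a weighted Hellinger affinity, which requires no density bounds.

\begin{lemma}\label{diameter}
Assume \ref{noise}, \ref{bounded} and $T/m\to\infty$, and for each $T$ let $\Lambda$ be grown under \ref{r1}--\ref{r4}. Then $\diam A_\Lambda(X)\to 0$ in probability. If \ref{local} holds, the same is true of $\diam A_\Lambda(x)$ for every $x\in\R^p$.
\end{lemma}

\begin{proof}
Fix a direction $i$, a number $\delta\in(0,1)$ and a depth $n$, the root having depth zero. For large $T$, rules \ref{r1} and \ref{r3} force all nodes of depth less than $n$ to be split. The nodes of depth $n$ then form a partition $\mathcal{P}_n$ into $2^n$ rectangles of $\hat\mu$-measure at least $\alpha^n$, and $\Lambda$ refines $\mathcal{P}_n$.

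\medskip\noindent\emph{A random point.}
Let $\nu=\mu_1^{\otimes p}$, so that $\mu\ll\nu$, and put $\Phi(R)=\sqrt{\hat\mu(R)\nu(R)\mu_1(R_i)}$. Suppose that a split gives one child a fraction $u\in[\alpha,1-\alpha]$ of $\hat\mu(R)$ and a fraction $v$ of $\nu(R)$. The sum of $\Phi$ over the two children is $\Phi(R)$ times
\[
\begin{cases}
v\sqrt{u}+(1-v)\sqrt{1-u}\leq\sqrt{1-\alpha}&\text{if the direction is }i,\\
\sqrt{uv}+\sqrt{(1-u)(1-v)}\leq 1&\text{otherwise}.
\end{cases}
\]
By \ref{r2}, $\E[\sum_{R\in\mathcal{P}_n}\Phi(R)]\leq\omega^n$, where $\omega=1-\rho+\rho\sqrt{1-\alpha}<1$. Among the $R\in\mathcal{P}_n$ with $\mu_1(R_i)>\delta$, let $U$ be the union of those with $\hat\mu(R)\leq\nu(R)$, and $U'$ the union of the others. Then $\E[\hat\mu(U)+\nu(U')]\leq\omega^n/\sqrt{\delta}$. For any $N\geq 1$ we have $\mu(U)\leq\hat\mu(U)+2^n\Delta_T$ and $\mu(U')\leq N\nu(U')+\mu(\{d\mu/d\nu>N\})$, so
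\[
\Prob(X\in U\cup U')\leq N\omega^n/\sqrt{\delta}+2^n\E[\Delta_T]+\mu(\{d\mu/d\nu>N\}).
\]
Let $T$, $n$ and $N$ tend to infinity in this order. We find that the $\mu_1$-measure of the $i$-th side of $A_\Lambda(X)$ tends to zero in probability. So does its length, because this side contains the $i$-th coordinate of $X$ and $\mu_1$ charges every open interval.

\medskip\noindent\emph{A fixed point.}
Let $\pi_-(I)$ and $\pi_+(I)$ be the infimum and supremum of $\Prob(a+\varepsilon_1\in I)$ over $|a|\leq M$. Successive conditioning gives
\begin{equation}\label{product}
\prod_{j=1}^p\pi_-(R_j)\leq\mu(R)\leq\prod_{j=1}^p\pi_+(R_j).
\end{equation}
By \ref{local} there is $c=c(x)>0$ such that
\[
c\min\{|I|,1\}\leq\pi_-(I)\leq\pi_+(I)\leq c^{-1}\min\{|I|,1\}
\]
for every interval $I$ containing a coordinate of $x$, where $|I|$ is the length.

Suppose that $\Delta_T\leq\alpha^n/3$. Then $\mu(R)/\hat\mu(R)\in[2/3,4/3]$ for all nodes down to depth $n$, so each child among them has at least a fraction $\alpha/2$ of its parent's $\mu$-measure. Let a node $R\ni x$ of depth less than $n$, with $|R_i|>\delta$, be split in direction $i$, and let $I$ be the piece of $R_i$ not containing $x_i$. By \eqref{product}, $\pi_+(I)\geq\kappa:=\alpha c^{2p-1}\delta/2$. Choose $r$ with $\pi_+(\R\setminus[-r,r])\leq\kappa/2$. Then
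\[
|I\cap[-r,r]|\geq\frac{\kappa}{2\sup_{|z|\leq r+M}h(z)}>0.
\]
The pieces $I$ removed along the path to $x$ are disjoint, so there are at most $N$ such splits, with $N$ independent of $n$ and $T$. By \ref{r2}, the number of splits in direction $i$ among the first $n$ on this path stochastically dominates a binomial variable $\mathrm{Bin}(n,\rho)$. Hence the $i$-th side of $A_\Lambda(x)$ is longer than $\delta$ with probability at most
\[
\Prob(\Delta_T>\alpha^n/3)+\Prob(\mathrm{Bin}(n,\rho)\leq N).
\]
Let $T\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{consistency}]
By Corollary~\ref{forestBound} and \ref{sizes}, we may replace $\hat f_T$ by its counterpart $H^\ast_{\boldsymbol{\Lambda}}$. For a single tree,
\[
|T^\ast_\Lambda(x)-f(x)|\leq\sup_{x'\in A_\Lambda(x)}|f(x')-f(x)|\leq 2M.
\]
Under \ref{local}, Lemma~\ref{diameter} and \ref{cont} show that the left side tends to zero in $L^1$. Apply this to the tree of the forest which, for each $T$, has the largest $L^1$ error. It follows that $H^\ast_{\boldsymbol{\Lambda}}(x)\to f(x)$ in $L^1$, which proves (a). The same argument with $X$ in place of $x$ proves (b).
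\end{proof}

\begin{proof}[Proof of Proposition~\ref{example}]
Take
\[
h(y)=\tfrac12|y|e^{-|y|}\qquad\text{and}\qquad f(x_1,x_2)=\min\{(x_1+1)^+,1\}(2+\sin x_2).
\]
Then $f$ is Lipschitz and $0\leq f\leq 3$. Also, $\E[|\varepsilon_1|^j]=(j+1)!$ and $\Prob(\varepsilon_1\leq y)=\frac12(1-y)e^y$ for $y\leq 0$, so \ref{noise} and \eqref{old} hold. Write $\asymp$ for equality up to constant factors, and let $h_1$ be the density of $\mu_1$. Since $h(z)\asymp|z|$ on $[-4,4]$, we have $h_1(y)=\E[h(y-f(X_1))]\asymp 1$ on $[-1,-1/2]$. For the same reason, the density of $\mu$ on $[-1,0]\times(-\infty,0]$ is
\begin{equation}\label{density}
h_1(x_2)\,\E[h(x_1-f(x_2,Y_1))\mid Y_2=x_2]\asymp h_1(x_2)\bigl(|x_1|+(x_2+1)^+\bigr).
\end{equation}

Consider the rectangles $R(w,s)=(-w,0]\times(-\infty,s-1]$ with $w,s>0$. When $w\leq s^2\leq 1/4$, prescribe the split positions $x_1=-w/2$ and $x_2=s/2-1$, which produce the children $R(w/2,s)$ and $R(w,s/2)$, respectively. By \eqref{density}, the parent and both children of either split have $\mu$-measure $\asymp ws^2$. Prescribe also the three successive splits $x_1=0$, $x_1=-1/4$ and $x_2=-1/2$, which lead from $\R^2$ to $R(1/4,1/2)$. We can then fix $\alpha\in(0,1/4)$ such that every prescribed split gives each child at least a fraction $2\alpha$ of its parent's $\mu$-measure.

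By \eqref{GC}, we can let $m/T\to 0$ so slowly that $m\geq\sqrt{T}$ and $T\Delta_T/m\to 0$ in probability. Put $k=\lfloor\alpha m\rfloor$ and $B=1$. Split exactly those nodes that hold at least $m$ points, drawing directions $1$ and $2$ independently with probabilities $3/4$ and $1/4$. Use the prescribed position if there is one and it obeys \ref{r3}, and use the sample median otherwise. There are almost surely no ties, so \ref{r1}--\ref{r4} hold. No prescribed position is rejected when $2\Delta_T\leq\alpha m/T$, an event whose probability tends to one.

With probability $9/64$, the first three directions are those leading to $R(1/4,1/2)$. From there, as long as prescribed splits are used, $\log_2(s^2/w)$ is a random walk started at zero, with steps $+1$ and $-2$ of probabilities $3/4$ and $1/4$. Its drift is positive, so with positive probability it never becomes negative. Thus, with probability bounded away from zero for large $T$, one leaf contains the whole half-line $\{0\}\times(-\infty,-1]$. On that event $\hat f_T(0,-1)=\hat f_T(0,-2)$. Since $f(0,-1)\neq f(0,-2)$, consistency fails at one of these two points.
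\end{proof}

\begin{remark}
The example also contradicts \cite[Lemma~5.1]{DN}, which states that the density of $\mu$ is comparable to a product. On $[-1,0]\times[-1,-1/2]$, the density \eqref{density} is of order one near the edges $x_1=-1$ and $x_2=-1/2$. A product with this property is of order one throughout, whereas \eqref{density} vanishes at $(0,-1)$. The proof of that lemma bounds a distribution function, and such bounds do not pass to the density. The lemma is used in the original proof of \cite[Theorem~2.1]{DN}; Theorem~\ref{main} shows that this theorem is nevertheless true as stated.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BDFM} A.~Balsubramani, S.~Dasgupta, Y.~Freund and S.~Moran (2019). An adaptive nearest neighbor rule for classification. arXiv:1905.12717.

\bibitem{BPS} J.~Bettinger, F.~Portier and A.~Saumard (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

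\bibitem{Breiman} L.~Breiman (2001). Random forests. \emph{Mach. Learn.} 45, 5--32.

\bibitem{DN} R.~A. Davis and M.~S. Nielsen (2020). Modeling of time series using random forests: theoretical developments. \emph{Electron. J. Stat.} 14, 3644--3671. Statements and numbering refer to arXiv:2008.02479.

\bibitem{Dobrushin} R.~L. Dobrushin (1956). Central limit theorem for nonstationary Markov chains, I. \emph{Theory Probab. Appl.} 1, 65--80.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1--47.

\bibitem{GO} P.~W. Glynn and D.~Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56, 143--146.

\bibitem{Goehry} B.~Goehry (2020). Random forests for time-dependent processes. \emph{ESAIM Probab. Stat.} 24, 801--826.

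\bibitem{Gordin} M.~I. Gordin (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem{HL} D.~Huang and X.~Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

\bibitem{JSF} B.~Jiang, Q.~Sun and J.~Fan (2018). Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

\bibitem{Meinshausen} N.~Meinshausen (2006). Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 983--999.

\bibitem{MPR} F.~Merlev\`ede, M.~Peligrad and E.~Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 273--292. Institute of Mathematical Statistics.

\bibitem{SBV} E.~Scornet, G.~Biau and J.-P. Vert (2015). Consistency of random forests. \emph{Ann. Statist.} 43, 1716--1741.

\bibitem{SNS} H.~Shiraishi, T.~Nakamura and R.~Shibuki (2022). Time series quantile regression using random forests. arXiv:2211.02273.

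\bibitem{WW} S.~Wager and G.~Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

\bibitem{ZLZ} S.~Zhang, Z.~Lu and C.~Zheng (2025). A simple and effective random forest modelling for nonlinear time series data. arXiv:2511.06544.
\end{thebibliography}

\end{document}
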